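# Minimax Estimation of the Optimal Mass Volume Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal Mass Volume (MV) curve of a distribution gives, for each $\alpha$, the smallest volume of a set of probability $\alpha$. When no labels are available, it is the benchmark for anomaly scoring functions. We determine, up to constant factors, the minimax rate for estimating this curve in sup norm, when the density is $\beta$-Hölder on $\mathbb R^d$, $\beta>1$, and has no critical point at the levels considered. Logarithms aside, the rate is $n^{-\rho}$ with
$$\rho=\min\Big\{\frac12,\ \frac{4\beta}{4\beta+d+1},\ \frac{\beta(\beta+1)}{2\beta+d}\Big\}.$$
The threshold for root-$n$ estimation is therefore $\max\{(d+1)/4,\sqrt{d/2}\}$, whereas the usual plug-in argument needs smoothness $d/2$. Above the threshold we obtain a functional central limit theorem and honest confidence bands that require no resampling. For $\beta<d/2$, the optimal curve can be estimated polynomially faster than any learned scoring function can approach it. The method also gives the exact rate over Hölder balls with no regularity condition on the level sets.

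## 1 Introduction

An unsupervised anomaly detector ranks observations by a scoring function $s$. Clémençon and Thomas (2018) measure its quality by the MV curve $\mathrm{MV}_s$, which plots the volume of the level sets of $s$ against their mass. The lowest possible curve, $\mathrm{MV}^*$, is that of the density. The curve of a given $s$ can be estimated at the parametric rate, but to know how far $s$ is from optimal one must also estimate $\mathrm{MV}^*$.

This is a classical object. It is the generalized quantile function of Einmahl and Mason (1992), and it is dual to the excess mass of Hartigan (1987) and Müller and Sawitzki (1991). Three approaches to its estimation are available.

- **Empirical minimum volume sets** converge at the rate $n^{-1/2}$ when the level sets belong to a known class of small complexity (Polonik, 1997; Clémençon and Thomas, 2018, Theorem 3). Shi et al. (2026) give related bands for trade-off functions. For sets with $\beta$-smooth boundaries, the Donsker property requires $\beta>d-1$ (Dudley, 1999).
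- **Plug-in level sets**, evaluated on a second sample, give the rate $n^{-1/2}+n^{-2\beta/(2\beta+d)}$, up to a logarithm, when the level sets are regular. This argument (Audibert and Tsybakov, 2007; Rigollet and Vert, 2009; Luedtke and van der Laan, 2016) has the threshold $\beta=d/2$.
- **Functional estimation** gives the rate $(n\log n)^{-\beta/(2\beta+d)}$ for the excess mass, with no regularity of the level sets (Butucea et al., 2007).

We show that none of these rates is optimal in general over Hölder classes, and we find the optimal one. Put
$$b_n=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}}.$$
When the gradient of the density does not vanish at the relevant levels, the minimax risk in sup norm is of exact order
$$r_n=\frac1{\sqrt n}+\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac{4\beta}{4\beta+d+1}}+b_n^{\beta+1}.\tag{1}$$
Each term dominates for some $(\beta,d)$. The second is the analogue, for a functional carried by a hypersurface, of the rate $n^{-4\beta/(4\beta+d)}$ for smooth integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). The third has no counterpart for such functionals. It comes from the interaction between fine oscillations of the density and the unknown position of its level surfaces.

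Section 2 sets out the framework. Section 3 states the minimax rates and the confidence bands. Section 4 describes the estimator. Proofs are in the Appendix.

Several of our tools come from earlier work. Higher-order corrections truncated across resolution levels go back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Approximation of logarithmic degree and moment-matching priors come from Lepski et al. (1999) and Cai and Low (2011). Integrals over level surfaces are studied by Chen and Gao (2025). Ohn (2026) gives a minimax theory for the excess volume of *learned* highest-density sets, which is a different problem (see Proposition 1). To our knowledge, the rate (1) and the threshold it implies are new.

## 2 Background and Preliminaries

### 2.1 Framework and Notations

We observe i.i.d. variables $X_1,\dots,X_n$ with law $F$ and density $f$ on $\mathbb R^d$, $d\ge2$. Lebesgue measure is denoted by $\lambda$. For a scoring function $s$, put
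$$\alpha_s(t)=F\{s\ge t\},\qquad \alpha_s^{-1}(\alpha)=\inf\{t:\alpha_s(t)\le\alpha\},\qquad \mathrm{MV}_s(\alpha)=\lambda\{s\ge\alpha_s^{-1}(\alpha)\}.$$
We write $Q^*=\alpha_f^{-1}$. The Hölder norm $\|\cdot\|_{C^\beta}$ controls the derivatives of order less than $\beta$, and the Hölder seminorm of exponent $\beta+1-\lceil\beta\rceil$ of the highest ones.

Fix nondegenerate compact intervals $A\subset(0,1)$ of masses and $I\subset(0,\infty)$ of levels. Let $I^\tau$ be the closed $\tau$-neighbourhood of $I$. Fix $L\ge1$ and $\tau>0$ with $I^{2\tau}\subset(0,\infty)$. We use the following assumptions.

**(A1)** The density $f$ vanishes outside $[0,1]^d$, and $\|f\|_{C^\beta}\le L$.

**(A2)** $Q^*(\alpha)\in I$ for all $\alpha\in A$.

**(A3)** $\beta>1$, and $|\nabla f|\ge1/L$ on $\{f\in I^{2\tau}\}$.

Assumption (A3) is the usual regularity condition in level set estimation (Cadre, 2006). Let $\mathcal F$ be the class of densities satisfying (A1)–(A3). We call $\mathcal F$ *nondegenerate* if it contains a $C^\infty$ density $f_0$ for which the inequalities are strict and $Q^*(A)$ is interior to $I$.

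Constants $C,c>0$ may depend on the parameters of the class, and on $f_0$ in the lower bounds. All statements are for $n$ large enough. We set
$$\rho_2=\frac{4\beta}{4\beta+d+1},\qquad\rho_3=\frac{\beta(\beta+1)}{2\beta+d},\qquad\rho=\min\{1/2,\rho_2,\rho_3\}.$$

### 2.2 Minimum Volume Sets and Excess Mass

The optimal curve is
$$\mathrm{MV}^*(\alpha)=\min\{\lambda(\Omega):F(\Omega)\ge\alpha\}.$$
At regular levels it equals $\mathrm{MV}_f$ and has derivative $1/Q^*$ (Clémençon and Thomas, 2018, Propositions 1 and 2).

For a function $w$, put $E_w(t)=\int(w-t)_+\,d\lambda$. The excess mass is $E=E_f$. Since $E(t)=\max_\Omega\{F(\Omega)-t\lambda(\Omega)\}$, we have
$$E(t)\ge\alpha-t\,\mathrm{MV}^*(\alpha),\quad\text{with equality if }F\{f>t\}\le\alpha\le F\{f\ge t\}.\tag{2}$$
Under (A2), it follows that
$$\mathrm{MV}^*(\alpha)=\max_{t\in I}\frac{\alpha-E(t)}{t},\qquad\alpha\in A.\tag{3}$$

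## 3 Statistical Estimation of the Optimal Curve

### 3.1 Minimax Rates

**Theorem 1** (Minimax rate). *If $\mathcal F$ is nondegenerate, then*
$$c\,r_n\le\inf_{\widehat M}\ \sup_{f\in\mathcal F}\ \mathbb E\sup_{\alpha\in A}\big|\widehat M(\alpha)-\mathrm{MV}^*(\alpha)\big|\le C\,r_n,$$
*where the infimum is over all estimators. The upper bound is attained by Algorithm 1 with $m=\lfloor n/2\rfloor$. The lower bound holds on every $C^\beta$-neighbourhood of $f_0$, with a constant depending on the neighbourhood.*

Comparing the terms of (1) gives the following.

**Corollary 1** (Root-$n$ threshold). *The minimax risk is of order $n^{-1/2}$ if and only if $\beta>(d+1)/4$ and $\beta\ge\sqrt{d/2}$.*

**Example 1** (Twice differentiable densities). For $\beta=2$, all three regimes occur.

| Dimension | Minimax exponent | Plug-in exponent |
|---|---|---|
| $d\le7$ | $1/2$ | $\min\{1/2,\,4/(d+4)\}$ |
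| $8\le d\le11$ | $8/(d+9)$ | $4/(d+4)$ |
| $d\ge12$ | $6/(d+4)$ | $4/(d+4)$ |

**Remark 1** (The third term). A ripple of wavelength $b$ and amplitude $b^\beta$, parallel to a level surface, moves a mass of order $b^{\beta+1}$ across that surface. The direction of the transfer depends on the phase of the ripple at the surface. When $b$ is a small multiple of $b_n$, the position of the surface is too uncertain for this phase to be recovered, even after pooling data along the whole surface.

The rate (1) should be compared with the accuracy to which the optimal curve can be attained. The exponent below is the familiar one for plug-in level sets, and we include a short proof for the class $\mathcal F$.

**Proposition 1** (Learning a scoring function). *If $\mathcal F$ is nondegenerate, every scoring function $\hat s$ built from the sample satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\sup_{\alpha\in A}\{\mathrm{MV}_{\hat s}(\alpha)-\mathrm{MV}^*(\alpha)\}\ge c\,n^{-2\beta/(2\beta+d)}.$$

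For $1<\beta<d/2$ we have $\rho>2\beta/(2\beta+d)$. In this range, the MV curve of a learned scoring function is a suboptimal estimate of $\mathrm{MV}^*$, even if that curve is known exactly.

### 3.2 Asymptotic Normality and Confidence Regions

**Theorem 2** (Parametric regime). *Let $\beta>\max\{(d+1)/4,\sqrt{d/2}\}$, and let $\widehat{\mathrm{MV}}{}^*$ be the output of Algorithm 1 with $m=\lfloor n/\log n\rfloor$.*

*(i) For each $f\in\mathcal F$, the process $\sqrt n(\widehat{\mathrm{MV}}{}^*-\mathrm{MV}^*)$ converges in law in $C(A)$ to $\mathbb B/Q^*$, where $\mathbb B$ is a Brownian bridge.*

*(ii) For each $z>0$,*
$$\liminf_{n\to\infty}\inf_{f\in\mathcal F}\mathbb P\Big\{\forall\alpha\in A:\ \widehat{\mathrm{MV}}{}^*\big(\alpha-\tfrac z{\sqrt n}\big)\le\mathrm{MV}^*(\alpha)\le\widehat{\mathrm{MV}}{}^*\big(\alpha+\tfrac z{\sqrt n}\big)\Big\}\ge1-2e^{-2z^2}.$$

The limit in (i) is the one that Theorem 1 of Clémençon and Thomas (2018) gives for $s=f$. Asymptotically, nothing is lost by not knowing an optimal scoring function.

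### 3.3 Irregular Level Sets

We now allow any $\beta>0$ and replace (A3) by a margin condition with exponent $\gamma\in[0,1]$. It is void when $\gamma=0$.

**(A4)** $\lambda\{x\in[0,1]^d:|f(x)-t|\le r\}\le Lr^\gamma$ for all $t\in I$ and $r>0$.

**Theorem 3** (Rates without a gradient condition).

*(i) Under (A1), (A2) and (A4), there is an estimator of $\mathrm{MV}^*$ whose sup norm risk on $A$ is at most $C(n^{-1/2}+b_n^{1+\gamma})$.*

*(ii) Suppose that some $f_0$ satisfying (A1)–(A2) has $\|f_0\|_{C^\beta}<L$, equals a constant $t_0\in\operatorname{int}I$ on a cube, and has $[F_0\{f_0>t_0\},F_0\{f_0\ge t_0\}]\subset A$. Then the minimax risk under (A1)–(A2) is of exact order $b_n$.*

Over Hölder balls, (ii) improves the rate $(n\log n)^{-\beta/(2\beta+d)}$ by a factor $(\log n)^{d/(2\beta+d)}$. This is compatible with the lower bounds of Han et al. (2020) for the $L_1$ norm, which concern the larger Besov balls with finite integrability index. We do not prove a lower bound under (A4) for $\gamma>0$.

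## 4 The Estimation Algorithm

### 4.1 A Pilot Scoring Function and Its Regret

Let $m\le n/2$ and put
$$N=m/\log m,\qquad h_l=2^{-l}N^{-1/(2\beta+d)},\qquad\epsilon=h_0^\beta=(Nh_0^d)^{-1/2}.$$
Let $K$ be a $C^\infty$ kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Write $K_h=h^{-d}K(\cdot/h)$.

The *pilot* $g$ is the kernel density estimator with bandwidth $h_0$, computed from $X_1,\dots,X_m$. Its regret $\mathcal R(t)$ is defined by
$$E(t)=F\{g>t\}-t\lambda\{g>t\}+\mathcal R(t).\tag{4}$$
The first term can be estimated at the rate $n^{-1/2}$, and the second is known. The task is to estimate $\mathcal R$.

Put $k_0=K_{h_0}$ and $k_l=K_{h_l}-K_{h_{l-1}}$ for $l\ge1$. Then $f-g=\sum_{l\ge0}u_l$, where
$$u_0=k_0*f-g,\qquad u_l=k_l*f\quad(l\ge1).$$
Replacing $f$ by the empirical measure of a block of fresh observations gives an unbiased estimate $\hat u_l$ of $u_l$.

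Let $R$ be a large integer depending only on the class. Choose $l_*$ so that $h_*=h_{l_*}$ lies in $[\epsilon m^{1/R^2},2\epsilon m^{1/R^2})$, and set
$$\bar u=\sum_{l\le l_*}u_l,\qquad v=\sum_{l>l_*}u_l,\qquad b=R^2b_m=\frac{R^2\epsilon}{\log m}.$$

For a regular value $t$ of a function $w$, let $\mu_{w,t}$ be the surface measure on $\{w=t\}$ divided by $|\nabla w|$. Define the operator
$$\mathcal L_wP=-\operatorname{div}\big(P\,\nabla w/|\nabla w|^2\big).$$
Finally, let $G$ be an even real function on $\mathbb R$ whose Fourier transform is smooth, supported in $[-1,1]$ and equal to one near zero. Write $G_b=b^{-1}G(\cdot/b)$.

We shall show that $\mathcal R$ is close to the sum of a *surface correction* and a *ripple correction*:
$$S(t)=\sum_{j=2}^{R^2-1}\frac1{j!}\int\mathcal L_g^{j-2}(\bar u^j)\,d\mu_{g,t},\qquad\Theta_b(t)=\sum_{j\ge1}\frac1{j!}\int G_b^{(j-1)}(g-t)\,\bar u^j\,v\,d\lambda.$$

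### 4.2 Estimation of the Corrections

Expand both corrections into terms that are multilinear in the $u_l$. A term is estimated without bias by replacing its factors with estimates $\hat u_l$ from disjoint blocks. Some terms are kept, and the others are replaced by zero.

Consider a surface term $\int\mathcal L_g^{j-2}(u_{l_1}\cdots u_{l_j})\,d\mu_{g,t}$. Let $\eta_1\le\dots\le\eta_j$ be its bandwidths $h_{l_i}$ in increasing order, and put
$$B=\eta_1^{2-j}\prod_{i=1}^j\eta_i^\beta,\qquad V=N_j^{-j}\,\eta_1^{3-2j}\prod_{i=2}^j\eta_i^{-d},\tag{5}$$
where $N_2=m/\sqrt{\log m}$ and $N_j=N$ for $j\ge3$. This term is kept if $V\le B^2$.

A ripple term has factors $u_{l_1},\dots,u_{l_j},u_{l_0+l}$, where $l_0=l_*+1$ and $l\ge0$. It is kept if its *order* $j+l_1+\dots+l_j+l$ is at most $\Lambda=(\log m)/(2R)$.

> **Algorithm 1** (Estimation of $\mathrm{MV}^*$)
>
> 1. Compute $g$ from $X_1,\dots,X_m$. Let $\mathcal T$ be a grid of $I$ with mesh $1/n$. Carry out steps 2–4 for each $t\in\mathcal T$, omitting the surface terms if $t$ is a critical value of $g$.
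> 2. Estimate each kept surface term with $j=2$ from the two halves of $X_{m+1},\dots,X_{2m}$.
> 3. Split these same observations into $\lceil\log m\rceil$ blocks of equal size. Estimate every other kept term by the median of $R$ independent unbiased estimates, using one block per factor.
> 4. Let $\widehat{\mathcal R}(t)$ be the resulting estimate of $S(t)+\Theta_b(t)$, and let $\widehat F$ be the empirical measure of $X_{m+1},\dots,X_n$. Set $\widehat E(t)=\widehat F\{g>t\}-t\lambda\{g>t\}+\widehat{\mathcal R}(t)$, clipped to $[0,1]$.
> 5. **Output:** $\widehat{\mathrm{MV}}{}^*(\alpha)=\max_{t\in\mathcal T}(\alpha-\widehat E(t))/t$.

Step 3 uses at most $R\max(R^2,\Lambda+1)\le\log m$ blocks per term when $m$ is large.

### 4.3 Performance Bound

**Proposition 2** (Estimation of the regret). *Let $\lfloor n/\log n\rfloor\le m\le n/2$, and let $R$ be large enough. For every $f\in\mathcal F$, with probability at least $1-C_Rm^{-2}$,*
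$$\max_{t\in\mathcal T}|\widehat{\mathcal R}(t)-\mathcal R(t)|\le C_R\Big\{m^{-1/2-c}+\big(\sqrt{\log m}/m\big)^{\rho_2}+b_m^{\beta+1}\Big\}.$$

Here and below, only constants written $C_R$ depend on $R$, until $R$ is fixed.

## 5 Conclusion

We have found the minimax rate for the optimal MV curve over Hölder classes, both with regular level sets and with no regularity condition on them. In the regular case there are three regimes, and root-$n$ inference is possible in large dimension with about half the smoothness that the plug-in argument needs.

The estimator uses the parameters of the class, and we have not tried to make its constants or its running time practical. Adaptation to unknown smoothness remains open, as does the lower bound under (A4) for $\gamma>0$.

## Appendix A. Proofs

### A.1 Preliminary Lemmas

All the functions $g,u_l,\hat u_l$ are supported in $\mathcal X=[-1,2]^d$. Let $\mathcal E$ be the event that
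$$\|\partial^{\mathbf a}u_l\|_\infty\le C_{\mathbf a}h_l^{\beta-|\mathbf a|}\qquad\text{for all }l\ge0,\ |\mathbf a|\le R^2.\tag{6}$$
For $l\ge1$ this bound is deterministic, because $\partial^{\mathbf a}k_l$ annihilates polynomials of degree less than $\beta$. For $l=0$, the variable $h_0^{|\mathbf a|}\partial^{\mathbf a}u_0(x)$ is a centred sum. Its variance and its summands are bounded by a multiple of $(mh_0^d)^{-1}=\epsilon^2/\log m$. Bernstein's inequality on a grid of polynomial size gives $\mathbb P(\mathcal E)\ge1-C_Rm^{-2}$, with each $C_{\mathbf a}$ independent of $R$.

In the upper bounds we condition on $g$ and work on $\mathcal E$. Lemmas 1–3 are proved in Appendix B.

**Lemma 1.** *Let $f\in\mathcal F$. Let $w$ be supported in $\mathcal X$, with $\|w\|_{C^\beta}\le C$, $\|w-f\|_\infty\le\tau$ and $\|\nabla w-\nabla f\|_\infty\le1/(2L)$.*

*(i) For $t\in I^\tau$, the measure $\mu_{w,t}$ gives mass at most $Cr^{d-1}$ to any ball of radius $r$. Moreover, $\mu_{f,t}(\mathbb R^d)\ge c$.*

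*(ii) If $w$ is smooth, the function $t\mapsto\int_{w>t}P\,d\lambda$ has $C^{\beta+1}(I^\tau)$ norm at most $C(\|P\|_{C^\beta}+\|P\|_\infty\|w\|_{C^{\beta+1}})$.*

By the co-area formula, (i) implies
$$\lambda(\mathcal X\cap\{|w-t|\le r\})\le Cr\quad(t\in I,\ r>0),\qquad c\le-\alpha_f'\le C\ \text{ on }I^\tau.\tag{7}$$

**Lemma 2.** *Let $\mu$ be a finite signed measure determined by $g$, and put $\omega(r)=(|\mu|\otimes|\mu|)\{|z-z'|\le4r\}$. For $i\le j$, let $\eta_i=h_{l_i}$ and $P_i=\eta_i^{|\mathbf a_i|}\partial^{\mathbf a_i}\hat u_{l_i}$, with $|\mathbf a_i|\le R^2$. Suppose that the $P_i$ use disjoint blocks of size at least $cN$. Then*
$$\operatorname{Var}\int\prod_iP_i\,d\mu\le C^j\sum_{\emptyset\ne\mathcal J\subset\{1,\dots,j\}}\omega\big(\min_{i\in\mathcal J}\eta_i\big)\prod_{i\in\mathcal J}\frac1{N\eta_i^d}\prod_{i\notin\mathcal J}\eta_i^{2\beta},$$
*where $C$ may depend on $\max_i|\mathbf a_i|$ but not otherwise on $j$.*

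**Lemma 3.** *There is $c>0$, depending only on $\beta$ and $d$, such that the quantities (5) satisfy $\min(B,\sqrt V)\le N^{-\rho-c}$ whenever $j\ge3$ and $\epsilon\le\eta_1\le\dots\le\eta_j\le h_0$.*

We use two elementary facts. First,
$$\eta^{2\beta}\le(N\eta^d)^{-1}\qquad\text{for }\eta\le h_0.\tag{8}$$
Second, take $R$ independent unbiased estimates with standard deviation at most $\sigma$. By Chebyshev's inequality,
$$\mathbb P\{|\text{median}-\text{mean}|>m^{5/R}\sigma\}\le2^R(m^{-10/R})^{R/2}=2^Rm^{-5}.\tag{9}$$

**Lemma 4.** *Assume (A1), and suppose that $\lambda(\mathcal X\cap\{|g-t|\le r\})\le C(r+\epsilon)^\gamma$ for all $r>0$, where $\gamma\in[0,1]$. Let $U$ be the sum of any subfamily of the $u_l$, let $l_0\ge0$, and let $0\le c_j\le1/j!$. Estimate*
$$\sum_{j\ge1}c_j\int G_b^{(j-1)}(g-t)\,U^j\sum_{l\ge0}u_{l_0+l}\,d\lambda$$
*by applying step 3 of Algorithm 1 to its terms of order at most $\Lambda$. For $R$ large, except with probability $C_Rm^{-4}$, the error is at most*
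$$Cm^{-c/R}\epsilon^\gamma h_{l_0}^\beta+Cm^{C/R}(\epsilon^\gamma/N)^{1/2}.$$

*Proof.* Fourier inversion and two integrations by parts give $|G^{(j-1)}(x)|\le C2^j/(1+x^2)$. Hence the measure $\mu=G_b^{(j-1)}(g-t)\,d\lambda$ on $\mathcal X$ has density bounded by $C2^jb^{-j}$. Since $b\le\epsilon$, a dyadic decomposition in $|g-t|$ bounds its total variation by $C2^jb^{-j}\epsilon^\gamma$.

*Dropped terms.* By (6), a term has absolute value at most
$$\frac{(C\epsilon/b)^j}{j!}\,\epsilon^\gamma h_{l_0}^\beta\,2^{-\beta(l_1+\dots+l_j+l)}.$$
For a term of order $o>\Lambda$, multiply this bound by $2^{\beta(o-\Lambda)/2}\ge1$, and then sum over all indices. The dropped terms total at most
$$C2^{-\beta\Lambda/2}e^{C\epsilon/b}\epsilon^\gamma h_{l_0}^\beta.$$
As $e^{C\epsilon/b}=m^{C/R^2}$, this gives the first part of the bound for $R$ large.

*Kept terms.* Apply Lemma 2 with $\omega(r)\le C4^jb^{-2j}\epsilon^\gamma r^d$. By (8), each of the first $j$ factors contributes at most $(Nh_{l_i}^d)^{-1}=\epsilon^22^{dl_i}$.

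The contribution of the last factor, multiplied by $\min_{i\in\mathcal J}\eta_i^d$, is at most $1/N$. This is immediate if its index is in $\mathcal J$, and follows from $h_0^d\epsilon^2=1/N$ otherwise. The standard deviation of a kept term is therefore at most
$$\frac{(C\epsilon/b)^j}{j!}\,2^{d\Lambda/2}(\epsilon^\gamma/N)^{1/2}.$$
For each $j\le\Lambda$ there are at most $2^{j+1+\Lambda}$ kept terms, so there are at most $m$ in all. Apply (9) to each and sum. ∎

### A.2 Proof of Proposition 2

Fix $t\in\mathcal T$. Each bound below fails with probability at most $C_Rm^{-4}$. This suffices because $|\mathcal T|\le m^2$.

**First step: expansion of the regret.** Let $\bar f=g+\bar u=K_{h_*}*f$, and put $w_\theta=g+\theta\bar u$ for $\theta\in[0,1]$. By (6) and interpolation, the $w_\theta$ satisfy the hypotheses of Lemma 1. They also satisfy, for $|\mathbf a|<R^2$,
$$\|w_\theta\|_{C^{\beta+1}}\le C/h_*,\qquad\|\partial^{\mathbf a}\nabla w_\theta\|_\infty\le C_Rh_*^{-|\mathbf a|},\qquad\|\partial^{\mathbf a}\bar u\|_\infty\le C_R\epsilon h_*^{-|\mathbf a|}.$$
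In addition, $\|v\|_\infty\le Ch_*^\beta$ and $\|v\|_{C^\beta}\le C$. By (7),
$$0\le E(t)-E_{\bar f}(t)-\int_{\bar f>t}v\le\|v\|_\infty\,\lambda\{|\bar f-t|\le\|v\|_\infty\}\le Ch_*^{2\beta}.$$

Let $\phi$ be the convolution of $x\mapsto x_+$ with a smooth probability density of small support. Integration by parts gives, for $j\ge2$,
$$\frac{d^j}{d\theta^j}\int\phi(w_\theta-t)=\int\phi^{(j)}(w_\theta-t)\,\bar u^j=\int\phi''(w_\theta-t)\,\mathcal L_{w_\theta}^{j-2}(\bar u^j).$$
The co-area formula gives $\int\phi''(w_\theta-t)\le C$. So for $j=R^2$ this derivative is bounded by $C_R\epsilon^jh_*^{2-j}\le C_R/m$, uniformly in $\phi$ and $\theta$.

Apply Taylor's formula between $\theta=0$ and $\theta=1$, and let the support of $\phi''$ shrink to zero. We obtain
$$\Big|E_{\bar f}(t)-E_g(t)-\int_{g>t}\bar u-S(t)\Big|\le C_R/m.$$
Define $\Theta(t)=\int(\mathbb I\{\bar f>t\}-\mathbb I\{g>t\})\,v$. Combining the bounds above with (4),
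$$|\mathcal R(t)-S(t)-\Theta(t)|\le Ch_*^{2\beta}+C_R/m.$$
Since $2\beta>\beta+1$, we have $h_*^{2\beta}=o(b_m^{\beta+1})$ for $R$ large.

**Second step: the ripple correction.** By Lemma 1(ii), $\|\Theta\|_{C^{\beta+1}(I^\tau)}\le C$. The function $\Theta$ is also bounded on $\mathbb R$, and all moments of $G$ of positive order vanish. Therefore
$$\Big|\Theta(t)-\int\Theta(t+r)G_b(r)\,dr\Big|\le Cb^{\beta+1}.$$
Let $\Psi(x)=\int_{-\infty}^xG_b$. The last integral equals $\int\{\Psi(g-t+\bar u)-\Psi(g-t)\}\,v$. As $\Psi$ is entire, this is exactly $\Theta_b(t)$.

Apply Lemma 4 with $\gamma=1$ and $h_{l_0}\le\epsilon m^{1/R^2}$. It shows that $\Theta_b(t)$ is estimated with error at most
$$Cm^{\beta/R^2-c/R}\epsilon^{\beta+1}+Cm^{C/R}(\epsilon/N)^{1/2}.$$
For $R$ large, this is at most $b_m^{\beta+1}+m^{-1/2-c}$.

**Third step: surface terms with $j\ge3$.** We have $\|\partial^{\mathbf a}\nabla g\|_\infty\le C_Rh_0^{-|\mathbf a|}$. By Leibniz's rule, a surface term with $j\ge2$ is thus a sum of at most $C_R$ integrals
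$$\int\prod_ih_{l_i}^{|\mathbf a_i|}\partial^{\mathbf a_i}u_{l_i}\,d\mu,\qquad|\mu|\le C_R\,\eta_1^{2-j}\mu_{g,t}.$$
Its absolute value is at most $C_RB$.

For $j\ge3$, apply Lemma 2 with $\omega(r)\le C_R\eta_1^{4-2j}r^{d-1}$. If $1\in\mathcal J$, the corresponding summand is at most $C_RV$ by (8). If $1\notin\mathcal J$, the same bound holds because $h_0^{d-1}\eta_1^{2\beta}\le(N\eta_1)^{-1}$.

By (9), each term, whether kept or dropped, contributes an error of at most $C_Rm^{5/R}\min(B,\sqrt V)$. There are at most $C_R(\log m)^{R^2}$ terms. By Lemma 3, their total error is at most $C_Rm^{-\rho-c/2}$ for $R$ large. This is within the bound claimed.

**Fourth step: surface terms with $j=2$.** Order the indices so that $\eta_i=h_{l_i}$. The error of a kept term is the sum of two linear statistics and a degenerate one.

The linear statistics average functions such as $x\mapsto\int k_{l_1}(z-x)u_{l_2}(z)\,d\mu_{g,t}(z)$. These are bounded by $C\epsilon/\eta_1\le C$ and have $L^1(F)$ norm at most $C\epsilon$. By Bernstein's inequality, both statistics are $O(\sqrt{\epsilon\log m/m})$.

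The degenerate statistic is $Z=\iint H\,d(\widehat F_1-F)\,d(\widehat F_2-F)$. Here $\widehat F_1,\widehat F_2$ are the empirical measures of the two halves, and
$$H(x_1,x_2)=\int k_{l_1}(z-x_1)\,k_{l_2}(z-x_2)\,d\mu_{g,t}(z).$$
The inequality of Giné et al. (2000, Section 3) for decoupled canonical U-statistics states that, with probability at least $1-Ce^{-y}$,
$$|Z|\le C\Big(\frac{\|H\|_2\,y^{1/2}}m+\frac{\|H\|_{\rm op}\,y}m+\frac{\|H\|_{2,\infty}\,y^{3/2}}{m^{3/2}}+\frac{\|H\|_\infty\,y^2}{m^2}\Big).$$
The norm $\|H\|_{\rm op}$ is the operator norm on $L^2(F)$, and $\|H\|_{2,\infty}$ is the largest $L^2(F)$ norm of a section of $H$. Centring $H$ multiplies each norm by at most four.

Put $V_0=V/\log m=m^{-2}\eta_1^{-1}\eta_2^{-d}$. The kernel $H$ vanishes unless $|x_1-x_2|\le4\eta_2$. Lemma 1(i) gives
$$\|H\|_\infty\le Cm^2V_0,\qquad\iint|H|\le C,\qquad\int|H|\,dx_2\le\frac C{\eta_1},\qquad\int|H|\,dx_1\le\frac C{\eta_2}.$$
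Using Schur's test for the operator norm, we deduce
$$\|H\|_2\le Cm\sqrt{V_0},\qquad\|H\|_{\rm op}\le Cm\sqrt{V_0}\,\eta_2^{(d-1)/2},\qquad\|H\|_{2,\infty}\le Cm\sqrt{V_0/\eta_1}.$$
The quantities $\eta_2^{(d-1)/2}$, $(m\eta_1)^{-1/2}$ and $\sqrt{V_0}\le B$ are all bounded by a negative power of $m$. Taking $y=5\log m$ therefore gives $|Z|\le C\sqrt V$.

It remains to sum $\min(B,\sqrt V)$ over the terms. Fix the ratio $\eta_2/\eta_1=2^k$ and put $\eta=\sqrt{\eta_1\eta_2}$. Then
$$B=\eta^{2\beta},\qquad\sqrt V=\big(N_22^{k(d-1)/4}\big)^{-1}\eta^{-(d+1)/2}.$$
As $\eta$ runs through a geometric sequence, the minima sum to at most $C(N_22^{k(d-1)/4})^{-\rho_2}$. Since $d\ge2$, the sum over $k\ge0$ is at most $CN_2^{-\rho_2}$. The $O(\log^2m)$ linear statistics add $O(m^{-1/2-c})$. ∎

### A.3 Upper Bounds and Confidence Regions

*Proof of the upper bound in Theorem 1.* By (4), before clipping,
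$$\widehat E(t)-E(t)=(\widehat F-F)\{g>t\}+\widehat{\mathcal R}(t)-\mathcal R(t).\tag{10}$$
Given $g$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$\mathbb P\Big\{\sup_t|(\widehat F-F)\{g>t\}|>x\Big\}\le2e^{-2(n-m)x^2}.\tag{11}$$
The clipped error is at most one, so Proposition 2 gives $\mathbb E\max_{\mathcal T}|\widehat E-E|\le Cr_n$. Since $E$ is Lipschitz, (3) gives
$$\sup_A|\widehat{\mathrm{MV}}{}^*-\mathrm{MV}^*|\le C\max_{\mathcal T}|\widehat E-E|+C/n.\qquad∎$$

*Proof of Theorem 2.* Here $\rho_2,\rho_3>1/2$. By Proposition 2, $\max_{\mathcal T}|\widehat{\mathcal R}-\mathcal R|=o_{\mathbb P}(n^{-1/2})$, uniformly over $\mathcal F$. By (3), the band covers $\mathrm{MV}^*$ whenever $\max_{\mathcal T}|\widehat E-E|\le z/\sqrt n-C/n$. Assertion (ii) now follows from (10) and (11).

For (i), clipping is inactive with probability tending to one, since $0<E<1$ on $I$. Given $g$, the first term of (10) is distributed as a centred uniform empirical distribution function, evaluated at $F\{g>t\}$. By (7), $F\{g>t\}\to\alpha_f(t)$ uniformly in probability. Hence $Z_n=\sqrt n(\widehat E-E)$, interpolated on $I$, converges in law to $\mathbb B\circ\alpha_f$.

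The derivative of $t\mapsto(\alpha-E(t))/t$ is $(\alpha_f(t)-\alpha)/t^2$. By (7), this function lies below its maximum by an amount of order $(t-Q^*(\alpha))^2$. The maximizer $\hat t_\alpha$ in step 5 therefore converges to $Q^*(\alpha)$, uniformly in probability. If $t_\alpha$ is the grid point nearest to $Q^*(\alpha)$, then
$$-\frac{Z_n(t_\alpha)}{t_\alpha}-o(1)\le\sqrt n\big(\widehat{\mathrm{MV}}{}^*-\mathrm{MV}^*\big)(\alpha)\le-\frac{Z_n(\hat t_\alpha)}{\hat t_\alpha}.$$
Assertion (i) follows from the asymptotic equicontinuity of $Z_n$ and the symmetry of $\mathbb B$. ∎

*Proof of Theorem 3(i).* Take $m=\lfloor n/2\rfloor$ and $\Phi(x)=\int(x-r)_+G_b(r)\,dr$, so that $\Phi'=\Psi$. The moment conditions and rapid decay of $G$ give $|\Phi(x)-x_+|\le Cb/(1+x^2/b^2)$. By (A4),
$$\Big|E(t)-\int_{\mathcal X}\Phi(f-t)\Big|\le Cb^{1+\gamma}.$$
With $u=f-g$, Taylor's series gives
$$\int_{\mathcal X}\Phi(f-t)=\int_{\mathcal X}\Phi(g-t)+\int\Psi(g-t)\,u+\sum_{j\ge1}\frac1{(j+1)!}\int G_b^{(j-1)}(g-t)\,u^{j+1}.$$
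The first term is known. In the second, replace $F$ by $\widehat F$. Since $\Psi(g-t)=\int\mathbb I\{g>t+r\}G_b(r)\,dr$, inequality (11) bounds the expected uniform error by $Cn^{-1/2}$.

Lemma 4 applies to the series with $l_0=0$, because $\|g-f\|_\infty\le C\epsilon$. For $R$ large, its first error term is $o(b_m^{1+\gamma})$. Its second is $o(m^{-1/2})$ if $\gamma>0$, and $o(b_m)$ if $\gamma=0$. Conclude by clipping, a union bound over $\mathcal T$, and (3). ∎

### A.4 Lower Bounds

We use Le Cam's method with two mixtures (Tsybakov, 2009, Chapter 2). The next lemma is proved in Appendix B. Put $J=\lceil4\log n\rceil$.

**Lemma 5.** *Let $p$ be a density. Take at most $n$ disjoint cells, each of $p$-mass at most $Ch^d$, on which $p\ge c$. Let $\zeta_i$ be supported in cell $i$, with $|\zeta_i|\le1$ and $\int\zeta_i=0$. Consider two priors on the densities $p+\sum_i\theta_i\zeta_i$, under each of which the $\theta_i$ are independent and lie in $[-a,a]$. Suppose that each $\theta_i$ has the same moments of order less than $J$ under both priors. If $nh^da^2\le c_1\log n$ with $c_1$ small enough, the two laws of the sample are at total variation distance $O(1/n)$.*

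*Proof of the lower bound in Theorem 1.* Every density supported in $[0,1]^d$ and close enough to $f_0$ in $C^\beta$ belongs to $\mathcal F$. Fix $\alpha_0$ interior to $A$, and let $t_0$ and $v_0$ be the corresponding level and minimum volume for $f_0$.

All our perturbations $f$ satisfy $\lambda\{f>t_0\}=v_0$. Put
$$\Delta=F\{f>t_0\}-\alpha_0=E_f(t_0)-E_{f_0}(t_0).$$
The optimal curve of $f$ takes the value $v_0$ at $\alpha_0+\Delta$, with slope $1/t_0$. Its derivative is Lipschitz there by (7), so
$$\mathrm{MV}^*(\alpha_0)=v_0-\Delta/t_0+O(\Delta^2).\tag{12}$$

**The parametric term.** Take $f=f_0+cn^{-1/2}\zeta$. Here $\zeta$ is smooth and compactly supported in $\{f_0>0,\ f_0\ne t_0\}$, with $\int\zeta=0$ and $\int_{f_0>t_0}\zeta=1$. The level set is unchanged and $\Delta=cn^{-1/2}$. The Kullback–Leibler divergence between the samples is $O(c^2)$. This gives the lower bound of order $n^{-1/2}$.

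**A family of perturbations.** Near a point of $\{f_0=t_0\}$, choose smooth coordinates $(z,y)\in(-r,r)^{d-1}\times(-r,r)$ with $y=f_0-t_0$. After replacing $z_1$ by a primitive of the Jacobian, we may assume that Lebesgue measure is $dz\,dy$.

Fix three smooth compactly supported functions:

- $\varphi\ge0$ on $(0,1)^{d-1}$, not identically zero;
- $\psi$ on $(0,1)^{d-1}$, with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on the support of $\varphi$;
- $\chi:(-1,1)\to[0,1]$, equal to one on $[-1/2,1/2]$.

Let $\varphi_i,\psi_i$ be copies of $\varphi,\psi$ rescaled to $M\asymp h^{1-d}$ disjoint cubes of side $h$ in the $z$-space. The *cells* are the products of these cubes with $(-h,h)$. Let $a=c_0h^\beta$ and $0<b\le a$. For $\theta_i\in b\mathbb Z\cap[-a,a]$ and $\sigma_i\in\{-1,0,1\}$, define
$$f=f_0+\sum_i\big\{\theta_i\psi_i(z)\chi(y/h)+\sigma_i\varphi_i(z)W'(y)\big\},\qquad W(y)=c_0b^{\beta+1}\cos(\pi y/b)\,\chi(y/h).$$
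Each cell keeps its mass, and $\|f-f_0\|_{C^\beta}\le Cc_0$. For small $c_0$, we thus have $f\in\mathcal F$ and $\partial_yf\ge1/2$.

In cell $i$, the surface $\{f=t_0\}$ is exactly $y=-\theta_i\psi_i(z)$. Indeed, $\chi=1$ there. Moreover, wherever $\varphi_i\ne0$, the point $y=-\theta_i$ lies in $b\mathbb Z$, so $W'(y)=0$. Since $\int\psi_i=0$, the volume of $\{f>t_0\}$ is $v_0$. Integrating $f-t_0$ above the surface gives
$$\Delta=h^{d-1}\sum_i\Big\{\tfrac12\|\psi\|_2^2\,\theta_i^2-c_0\|\varphi\|_1\,b^{\beta+1}\sigma_i(-1)^{\theta_i/b}\Big\}.\tag{13}$$

**The second term.** Take $h=(n^{-2}\log n)^{1/(4\beta+d+1)}$, $b=a$ and $\sigma_i=0$. Let the $\theta_i$ be independent and uniform on $\{-a,a\}$. By (12) and (13), every such $f$ changes the optimal curve by at least $ca^2$.

Put $w_i=a^2\int\psi_i^2\chi(y/h)^2/f_0\le Ca^2h^d$, and let $\xi_i$ be independent signs. The second moment under $f_0$ of the likelihood ratio of the mixture is
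$$\mathbb E\Big(1+\sum_i\xi_iw_i\Big)^n\le\exp\Big(\frac{n^2}2\sum_iw_i^2\Big)\le n^{Cc_0^4}.$$
The same construction can be centred at $P\asymp1/h$ levels near $t_0$, spaced $2h$ apart, whose masses lie in $A$. Choose one of these layers uniformly at random. Different layers have disjoint supports, so the cross moments of their likelihood ratios equal one.

The $\chi^2$ divergence of the resulting mixture from $f_0^{\otimes n}$ is thus at most $n^{Cc_0^4}/P$. It tends to zero for small $c_0$. The sup norm risk is therefore at least $ca^2\asymp(\sqrt{\log n}/n)^{\rho_2}$.

**The third term.** Since $b_n^{\beta+1}\le n^{-\rho_3}$, we may assume that $\rho_3<\min(1/2,\rho_2)$. This forces $\beta<3$.

Take $h=(\log n/n)^{1/(2\beta+d)}$ and $b=a/J\asymp b_n$. Under both priors, the $\theta_i/b$ are independent $\mathrm{Binomial}(J,1/2)$ variables. Under the first prior $\sigma_i=(-1)^{\theta_i/b}$, and under the second $\sigma_i=-(-1)^{\theta_i/b}$.

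The vector $\sigma$ is uniform on $\{-1,1\}^M$ under both priors. Given $\sigma$, each $\theta_i/b$ is a binomial variable conditioned on its parity, and the two priors prescribe opposite parities. These conditional laws have the same moments of order $k<J$, because
$$\sum_{q=0}^J(-1)^q\binom Jq q^k=0.$$
Also, $nh^da^2=c_0^2\log n$. Apply Lemma 5 for each $\sigma$, with $p=f_0+\sum_i\sigma_i\varphi_iW'$, and average over $\sigma$. The total variation distance between the two mixtures tends to zero.

In (13), the quadratic part has the same law under both priors. Its standard deviation is $O(a^2/\sqrt M)=o(n^{-1/2})=o(b^{\beta+1})$. The other part is deterministic, of order $b^{\beta+1}$, and has opposite signs under the two priors. Finally, $\Delta^2=O(a^4)=o(b^{\beta+1})$ since $\beta<3$.

By (12), $\mathrm{MV}^*(\alpha_0)$ concentrates under the two priors around values at least $cb^{\beta+1}$ apart. This gives the lower bound $cb_n^{\beta+1}$. ∎

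*Proof of Proposition 1.* Use the family above with $h=n^{-1/(2\beta+d)}$, $b=a$, $\sigma=0$ and $\theta\in\{-a,a\}^M$. The sets $\Omega_\theta=\{f_\theta>t_0\}$ all have volume $v_0$. By (13), they also have a common mass $\alpha_1=F_\theta(\Omega_\theta)\in A$.

Call $s$ *good* for $\theta$ if $\mathrm{MV}_s(\alpha_1)\le v_0+\delta a^2$ under $f_\theta$. The corresponding level set $\Omega$ of $s$ then has mass at least $\alpha_1$ and volume in $[v_0,v_0+\delta a^2]$. Hence
$$\int_{\Omega\triangle\Omega_\theta}|f_\theta-t_0|\le t_0\delta a^2,$$
and (7) gives $\lambda(\Omega\triangle\Omega_\theta)\le C\sqrt\delta\,a$.

The level sets of $s$ are nested. So if $s$ is good for both $\theta$ and $\theta'$, then $\lambda(\Omega_\theta\triangle\Omega_{\theta'})\le C\sqrt\delta\,a$. For small $\delta$, this forces $\theta$ and $\theta'$ to differ in fewer than $M/8$ coordinates.

The Varshamov–Gilbert lemma provides $2^{M/8}$ vectors at mutual Hamming distance at least $M/8$. The Kullback–Leibler divergences between the corresponding samples are at most $CnMa^2h^d=Cc_0^2M$. Fano's inequality concludes the proof. ∎

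*Proof of Theorem 3(ii).* The upper bound is part (i) with $\gamma=0$. For the lower bound, take $h=(\log n/n)^{1/(2\beta+d)}$ and $a=c_0h^\beta$. Place $M\asymp h^{-d}$ disjoint copies $\zeta_i$ of a smooth bump $\zeta$, with $|\zeta|\le1$ and integral zero, in the cube where $f_0=t_0$.

For $|\theta_i|\le a$, the density $f=f_0+\sum_i\theta_i\zeta_i$ satisfies (A1)–(A2), and $F\{f>t_0\}\in A$. By (2), $E(t_0)=\max_{\alpha\in A}\{\alpha-t_0\mathrm{MV}^*(\alpha)\}$. It therefore suffices to bound from below the risk for
$$E(t_0)=E_{f_0}(t_0)+\tfrac12\|\zeta\|_1h^d\sum_i|\theta_i|.$$
There are two probability measures on $[-a,a]$ whose moments of order less than $J$ agree and whose first absolute moments differ by at least $ca/J$ (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). Draw the $\theta_i$ independently from one or the other.

By Lemma 5, the two mixtures are asymptotically indistinguishable. The means of $E(t_0)$ differ by at least $cb_n$, while its standard deviation is $O(a/\sqrt M)=o(b_n)$. ∎

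## Appendix B. Technical Results

### B.1 Proof of Lemma 1

The gradient of $w$ has a fixed modulus of continuity, and its norm is at least $1/(2L)$ on $\{w\in I^\tau\}$. Cover this set by a bounded number of cubes of fixed size, on each of which one partial derivative of $w$ has absolute value at least $c$. Take a smooth partition of unity subordinate to this cover.

Consider a cube with cutoff $\chi$ on which, say, $|\partial_dw|\ge c$. The map $x\mapsto(x_1,\dots,x_{d-1},w(x))$ has an inverse $\Xi$ that is bounded in $C^\beta$, and
$$\int\chi P\,d\mu_{w,t}=\int\frac{\chi P}{|\partial_dw|}\big(\Xi(z,t)\big)\,dz.\tag{14}$$
This gives the upper bound in (i).

The maximum of $f$ is a critical value, and it is at least $\min I$ by (A2). By (A3), it lies above $I^{2\tau}$. So $\{f=t\}$ is nonempty and contains a graph over a ball of fixed radius. This gives the lower bound in (i).

For (ii), the derivative of $t\mapsto\int_{w>t}P$ is $-\int P\,d\mu_{w,t}$. We use the standard estimates (Hörmander, 1976, Appendix A)
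$$\|pq\|_{C^\beta}\le C\big(\|p\|_{C^\beta}\|q\|_\infty+\|p\|_\infty\|q\|_{C^\beta}\big),\qquad\|1/q\|_{C^\beta}\le C\|q\|_{C^\beta}\ \text{ if }c\le|q|\le C.$$
They bound $\|\chi P/\partial_dw\|_{C^\beta}$ by the quantity in (ii). Since $\beta>1$, composition with $\Xi$ changes this bound by a constant factor. Conclude with (14). ∎

### B.2 Proof of Lemma 2

Write $P_i=\mathbb EP_i+\kappa_i*(\widehat F_i-F)$, where $\widehat F_i$ is the empirical measure of block $i$. By (6), $|\mathbb EP_i|\le C\eta_i^\beta$. The kernel $\kappa_i$ is bounded by $C\eta_i^{-d}$ and supported in the ball of radius $2\eta_i$.

Expanding the product gives orthogonal terms, indexed by the set $\mathcal J$ of random factors. The term indexed by $\mathcal J\ne\emptyset$ is $\int H_{\mathcal J}\,d\bigotimes_{i\in\mathcal J}(\widehat F_i-F)$, where
$$H_{\mathcal J}\big((x_i)_{i\in\mathcal J}\big)=\int\prod_{i\in\mathcal J}\kappa_i(z-x_i)\prod_{i\notin\mathcal J}\mathbb EP_i(z)\,d\mu(z).$$
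Centring in each variable is an orthogonal projection, so the second moment of this term is at most $(cN)^{-|\mathcal J|}\,\mathbb EH_{\mathcal J}^2$. Write $H_{\mathcal J}^2$ as a double integral in $z,z'$, and use
$$\mathbb E|\kappa_i(z-X)\kappa_i(z'-X)|\le C\eta_i^{-d}\,\mathbb I\{|z-z'|\le4\eta_i\}.\qquad∎$$

### B.3 Proof of Lemma 3

Put $p=j-1$ and $x_0=1/(2\beta+d)$. Write $\eta_1=N^{-y}$ and $\prod_{i\ge2}\eta_i=N^{-px}$, so that $x_0\le x\le y\le\beta x_0$. Let $X=p(x-x_0)$ and $Y=\beta x_0-y$. Then $B=N^{-\mathsf b}$ and $\sqrt V=N^{-\mathsf v}$, where
$$\begin{aligned}\mathsf b&=(\beta+1-p)y+p\beta x=\rho_3+(p-\beta-1)Y+\beta X,\\2\mathsf v&=1+y+p(1-dx-2y)=1+y+2pY-dX.\end{aligned}$$

Suppose first that $p\ge\beta+1$. If $X\ge x_0/(2d)$, then $\mathsf b\ge\rho+\beta x_0/(2d)$. Otherwise $\mathsf v\ge1/2+x_0/4$. Both bounds are uniform in $p$.

There remain finitely many values $2\le p<\beta+1$. By compactness, it suffices to show that $\mathsf v>\rho$ wherever $\mathsf b\le\rho$. Here $\mathsf b$ increases in both $x$ and $y$. So the region $\{x_0\le x\le y,\ \mathsf b\le\rho\}$ is empty or a possibly degenerate triangle. As $\mathsf v$ is affine, we only need to check the vertices.

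At the two vertices with $x=x_0$, the inequality $\mathsf b\le\rho_3$ gives $Y\ge0$. Hence $\mathsf v>1/2$ there.

The third vertex is $x=y=\rho/(j(\beta-1)+2)$. At this point
$$2(\mathsf v-\rho)=j-x\{j(2\beta+d)-d+1\},$$
which has the sign of
$$q(j)=j\{j(\beta-1)+2\}-\rho\{j(2\beta+d)-d+1\}.$$
We have $q(1)<\beta+1$, and $q(2)\ge0$ because $\rho\le\rho_2$. Since $q$ is quadratic with leading coefficient $\beta-1$,
$$q(j)=p\,q(2)+(j-2)\{p(\beta-1)-q(1)\}.$$
Thus $q(j)>0$ whenever $p(\beta-1)\ge\beta+1$. This covers $p\ge3$, where $\beta>2$. It also covers $p=2$ with $\beta\ge3$.

In the remaining case, $j=3$ and $1<\beta<3$. Then
$$q(3)=q(2)+(2\beta+d)(\rho_3-\rho)+(\beta-1)(3-\beta)>0.\qquad∎$$

### B.4 Proof of Lemma 5

The cell counts $n_i$ have the same law for every $\theta$. Given the counts, the cells are independent under both priors. The total variation distance is therefore at most $\sum_i\mathbb E\,\delta_i$, where $\delta_i$ is the distance between the two laws of the $n_i$ points in cell $i$.

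Let $\nu$ be the difference of the two laws of $\theta_i$. Let $\varsigma\le C$ be the second moment of $\zeta_i/p$ under $p$ conditioned on the cell. Its first moment is zero. By the Cauchy–Schwarz inequality and the moment condition,
$$4\delta_i^2\le\iint(1+\varsigma\theta\theta')^{n_i}\,d\nu(\theta)\,d\nu(\theta')\le4\sum_{j\ge J}\binom{n_i}j(\varsigma a^2)^j.$$
Since $\mathbb E\binom{n_i}j\le(Cnh^d)^j/j!$, for $c_1$ small enough we get
$$\mathbb E\,\delta_i^2\le\sum_{j\ge J}\frac{(Cc_1\log n)^j}{j!}\le2e^{-J}\le2n^{-4}.$$
Summing the square roots over at most $n$ cells proves the lemma. ∎
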